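\documentclass{article}
\usepackage{amsmath,amssymb,bm,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Eh}{\widehat{\mathrm{E}}}
\newcommand{\Eo}{\mathrm{E}^{\circ}}
\newcommand{\Po}{\mathrm{Pr}^{\circ}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}

\begin{center}
{\Large\textbf{Waiting Time Distributions and Moments of All Orders}}

\medskip

{\Large\textbf{in Discrete-Time Priority Queues}}

\medskip

{\Large\textbf{with Generalized On--Off Sources}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
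\end{center}

\bigskip

\noindent\textbf{Abstract}

\noindent
Takine (2026) found explicit mean waiting times in discrete-time
priority queues fed by independent Markovian on--off streams with
geometric idle periods. For first-come, first-served order within
classes, we determine the whole waiting time distribution, under both
preemptive-resume and nonpreemptive priority. We also give an explicit
formula for the moment of every order $r$, valid when the input has
finite moments of order $r+1$. The results hold for independent
regenerative sources, which may have general active periods and
dependent service times, and may carry several dependent classes. We
require that the class under study come from one source, and that the
work of this class and of the higher classes satisfy a condition that
keeps the server busy between regenerations. Takine's model meets all
these requirements. For a class shared by two sources, we show that
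finitely many moments of the sources no longer determine even the
variance.

\bigskip

\noindent\textbf{Keywords}

\noindent
discrete-time queue, priority, on--off source, regenerative input,
waiting time distribution, higher moments, stochastic decomposition

\section{Introduction}

For priority queues with memoryless input, the transforms and moments
of waiting times are classical \cite{Gave62,Taka93}. If only the lowest
class has a more general input, its waiting time can be analyzed
through a single-class queue \cite{Fiem18,Hook72,Stan97}. For Markovian
input in all classes, matrix-analytic methods yield distributions
\cite{Alfa03,Taki99,Zhao06}, but they work on the joint phase space of
the streams and require the solution of a nonlinear matrix equation.
Generating functions are also available for particular correlated
inputs, such as two-state modulated arrivals \cite{Kham92} and two
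classes of train arrivals \cite{Walr07}. For queues without priorities,
Dupuis and Hajek \cite{Dupu94} obtained simple formulae for the mean
delay when independent sources have memoryless idle periods and keep
the server busy while active. See also \cite{Cleg06,Stey11}.

The closest work is that of Takine \cite{Taki26}. In his model, each of
$K$ classes has its own independent stream, with geometric idle
periods, phase-type active periods, at least one arrival in every
active slot, and independent and identically distributed (i.i.d.)
service times. His Theorems 15 and 18 give the mean waiting times under
preemptive-resume and nonpreemptive priority. These formulae are
\emph{explicit}: no linear system or fixed-point equation has to be
solved to evaluate them. They are derived from the mean unfinished work
and Little's law, and so they concern means only.

Our aim is to pass from the means to the distributions and to all
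moments, and to do so in a larger model. We assume first-come,
first-served (FCFS) order within classes. For a class $k$ satisfying
Assumptions \ref{as1} and \ref{as2} below, as every class in
\cite{Taki26} does, we prove the following.
\begin{itemize}
\item The probability generating function (PGF) of the
preemptive-resume waiting time is given by a scalar formula, in which
the other sources appear only through their load and one busy cycle PGF
(Theorem \ref{th:PR}). The point probabilities follow from a forward
recursion (Theorem \ref{th:prob}).
\item The nonpreemptive waiting time is distributed as the
preemptive-resume waiting time plus an independent term (Theorem
\ref{th:NP}).
\item If the input has finite moments of order $r+1$, the $r$th moment
of either waiting time is an explicit rational function of moments of
the individual sources (Theorem \ref{th:mom}). Corollary \ref{co:var}
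displays the variance.
\end{itemize}

The model needs no Markovian structure. Active periods may contain
empty slots, service times may depend on each other and on the
arrivals, and one source may carry several dependent classes. Sources
that carry only classes below $k$ need not have geometric idle periods.
Two restrictions remain. The first is a keep-busy condition, adapted
from \cite{Dupu94}. The second is that class $k$ comes from a single
source. We show that neither can simply be removed from the moment
formula (Theorem \ref{th:shared} and Remark \ref{re:golden}).

The proof rests on the fact that the slots left free by the
higher-priority work of the other sources form a renewal process.
Takine uses this fact to compute mean completion times. We combine it
with two classical devices, completion times \cite{Gave62} and the
interpretation of higher-priority busy periods as vacations (see
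\cite{Fiem18}). At the regeneration points of the source of class $k$,
this leads to a scalar recursion with a single, known boundary term. A
second first passage argument accounts for higher-priority work from
that same source.

Section \ref{sec:model} sets up the model and Section \ref{sec:busy}
treats busy cycles. The two disciplines are analyzed in Sections
\ref{sec:PR} and \ref{sec:NP}, and Section \ref{sec:mom} extracts
moments and probabilities. Section \ref{sec:special} contains special
cases and the two counterexamples.

We write $\one(\cdot)$ for an indicator and $[\theta^n]$ for the
coefficient of $\theta^n$. For a nonnegative integer random variable
$X$, the equilibrium variable $\tilde X$ has
$\Pr(\tilde X=n)=\Pr(X>n)/\E[X]$, $n\ge0$. Empty sums are zero, empty
products are one, and $0^0=1$.

\section{Model}\label{sec:model}

Slots are indexed by the integers, and a single server can complete one
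unit of work per slot. Customers belong to classes $1,\ldots,K$, where
a smaller index means a higher priority. Service times are positive
integers, and service may begin in the slot of arrival. The waiting
time of a customer is the index of its first slot of service minus the
index of its arrival slot.

Customers are generated by sources $0,1,\ldots,N$. Each source divides
time into consecutive \emph{frames}. A frame is specified by its length
and, for each of its slots, a finite ordered list of customers with
their classes and service times. No independence is assumed inside a
frame. Each class is served in FCFS order, with ties broken by a fixed
order of the sources and then by the order in the list. Let
$\lambda_\ell>0$ be the arrival rate of class $\ell$, and let $H_\ell$
be the service time of a randomly chosen class $\ell$ customer. Put
$\rho_\ell=\lambda_\ell\E[H_\ell]$,
$\rho_\ell^+=\rho_1+\cdots+\rho_\ell$ and $\rho=\rho_K^+$.

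\begin{assumption}\label{as1}
The sources are independent. Each is the stationary version of a
sequence of i.i.d.\ frames of finite mean length. Moreover $\rho<1$,
and the queue is stationary.
\end{assumption}

A \emph{flow} $A$ is a sequence of amounts of work, one for each slot.
We write $A(m,n]$ for its total over slots $m+1,\ldots,n$, and call its
mean per slot its \emph{load}. A flow from one source is \emph{null} if
it vanishes almost surely. It is \emph{sustaining} if, almost surely,
\begin{equation}\label{eq:sust}
\text{the first $j$ slots of a frame of length $L$ carry at least $j$
units, for all $j<L$.}
\end{equation}
In particular, the whole frame then carries at least $L-1$ units. From
now on we fix a class $k$.

\begin{assumption}\label{as2}
(i) For each source, its flow of classes $1,\ldots,k-1$ is null or
sustaining. (ii) All class $k$ customers come from source $0$, and the
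flow of classes $1,\ldots,k$ from source $0$ is sustaining.
\end{assumption}

To obtain the model of \cite{Taki26}, take one source for each class
and end a frame at every idle slot. A frame is then either one empty
slot, or an active period followed by one empty slot, so
\eqref{eq:sust} holds. More generally, Assumption \ref{as2} holds for
every $k$ if no class is shared between sources and the highest class
of each source has a sustaining flow. The other classes of a source may
depend on its highest class in any way within a frame.

Let $L_s$ be the length of a frame of source $s$, and let $V_s$ be its
work of classes $1,\ldots,k-1$. For a frame of source $0$, write
$L=L_0$, let $B$ be its work of classes $1,\ldots,k$, and let $\Lambda$
be its number of class $k$ customers. The $i$th of these customers
arrives in slot $a_i\in\{1,\ldots,L\}$ of the frame and has service
time $h_i$. Put $U_i=h_1+\cdots+h_{i-1}$. Averages over customers are
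denoted by
\[
\Eh[\varphi(a,U,h,L,V_0)]
=\frac{1}{\E[\Lambda]}
\E\Big[\sum_{i=1}^{\Lambda}\varphi(a_i,U_i,h_i,L,V_0)\Big].
\]
Note that $\lambda_k=\E[\Lambda]/\E[L]$. We write $W_k^{\PR}$ and
$W_k^{\NP}$ for the waiting time of a randomly chosen class $k$
customer under preemptive-resume and nonpreemptive priority. As usual,
the mean of a quantity attached to this customer is the expected sum
over the class $k$ arrivals in slot $0$, divided by $\lambda_k$.

We use two elementary facts. The first is the \emph{exchange formula}:
if $m(n,n')\ge0$ is stationary under joint shifts, then
$\sum_n\E[m(0,n)]=\sum_n\E[m(n,0)]$. It allows us to count customers by
frames, by busy cycles or by service starts.

The second is the \emph{restart property}. Let $\F_n$ be generated by
the arrivals up to slot $n$, with their classes and service times, and
by the frame ends up to slot $n$. Suppose that every source in a set
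$S$ ends a frame at a finite stopping time $\nu$. Then the later frames
of these sources are mutually independent, have their original laws,
and are independent of $\F_\nu$. This follows by conditioning on
$\{\nu=n\}$. It remains true if the filtration is enlarged by the
entire paths of the sources outside $S$.

\section{Free slots and busy cycles}\label{sec:busy}

If a flow $A$ is served alone, its backlog at the end of slot $n$ is
\[
Q_n^A=\sup_{m\le n}\{A(m,n]-(n-m)\}
=\max\{Q_{n-1}^A+A(n-1,n]-1,\,0\}.
\]
Call slot $n$ \emph{$A$-free} if $Q^A_{n-1}+A(n-1,n]=0$, or
equivalently if $A(n-j,n]<j$ for all $j\ge1$. By the recursion, the
$x$th $A$-free slot after slot $n$ is
\begin{equation}\label{eq:free}
\min\{t>n:\ t-n-A(n,t]\ge Q_n^A+x\},\qquad x=1,2,\ldots.
\end{equation}
The stationary flows below have load $\rho_A<1$ and obey the strong law
of large numbers. It is standard that their backlogs are finite, that
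free slots occur infinitely often in both time directions, and that a
given slot is free with probability $1-\rho_A$. When $A$ consists of
all work of classes $1,\ldots,\ell$, we say \emph{$\ell$-free}.

In the next two lemmas, $(L_s,V_s)$ may be the frame length and the
work per frame of any sustaining flow.

\begin{lemma}\label{le:delta}
For a sustaining flow of load less than one and $0<y<1$, there is a
unique $\delta_s(y)\in(y,1]$ such that
\begin{equation}\label{eq:delta}
\E\big[\delta_s(y)^{-L_s}y^{V_s}\big]=1 .
\end{equation}
If $\E'$ refers to the frame law reweighted by
$\delta_s(y)^{-L_s}y^{V_s}$, then $\E'[L_s]<\infty$ and
\begin{equation}\label{eq:tilt}
\frac{\E'[V_s]}{\E'[L_s]}\le\frac{\log\delta_s(y)}{\log y}
\le\frac{\E[V_s]}{\E[L_s]} .
\end{equation}
\end{lemma}

\begin{proof}
Since $L_s\le V_s+1$, we have $d^{-L_s}y^{V_s}\le d^{-1}(y/d)^{V_s}$
for $y\le d\le1$. Hence $\E[d^{-L_s}y^{V_s}]$ is finite, continuous and
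strictly decreasing in $d\in[y,1]$. It is at most one at $d=1$. At
$d=y$, Jensen's inequality bounds it below by $y^{\E[V_s-L_s]}>1$. This
proves existence and uniqueness. The same bound shows that $V_s$ and
$L_s$ have finite means under $\E'$.

Put $\xi=V_s\log y-L_s\log\delta_s(y)$. From $\E[e^\xi]=1$ and
$\xi\le e^\xi-1\le\xi e^\xi$ we get $\E[\xi]\le0\le\E'[\xi]$, which is
\eqref{eq:tilt}.
\end{proof}

\begin{lemma}\label{le:busy}
Let $A$ be the sum of sustaining flows of independent sources $s\in S$,
with $\rho_A<1$, and let $\delta_A(y)=\prod_{s\in S}\delta_s(y)$.
\begin{itemize}
\item[(a)] Suppose that all these sources begin a frame in slot $1$,
and put $\tau(x)=\min\{t\ge0:t-A(0,t]\ge x\}$, $x=0,1,\ldots$. The
increments of $\tau$ are i.i.d.\ with mean $1/(1-\rho_A)$. Their PGF
$f_A$ is the inverse function of $y/\delta_A(y)$ on $(0,1)$.
\item[(b)] In the stationary system, every source in $S$ ends a frame
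at every $A$-free slot. If a finite stopping time $\nu$ is an $A$-free
slot, the successive gaps between $A$-free slots from $\nu$ on are
i.i.d.\ with PGF $f_A$ and independent of $\F_\nu$. The filtration may
be enlarged by the paths of the sources outside $S$.
\end{itemize}
\end{lemma}

\begin{proof}
The process $t-A(0,t]$ tends to infinity and rises by at most one per
slot. So $t=\tau(x)$ is finite and satisfies $t-A(0,t]=x$ and
$A(t-j,t]<j$ for $1\le j\le t$. By \eqref{eq:sust}, every source in $S$
ends a frame at $t$. The restart property shows that the increments are
i.i.d., and $x/\tau(x)\to1-\rho_A$ gives their mean.

Fix $y$ and reweight the frames of each source as in Lemma
\ref{le:delta}. By \eqref{eq:tilt}, $\delta_A(y)\ge y^{\rho_A}>y$, and
the new load is at most $\rho_A$. Thus $\tau(1)$ is still finite almost
surely. On $\{\tau(1)=n\}$, the first $n$ slots consist of complete
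frames of every source in $S$, and $A(0,n]=n-1$. The likelihood ratio
on this event is therefore $\delta_A(y)^{-n}y^{n-1}$. Summing over $n$
gives $f_A(y/\delta_A(y))=y$. Since $f_A$ is an increasing bijection of
$(0,1)$, this proves (a).

In (b), the first claim follows from \eqref{eq:sust} in the same way.
The second follows from the restart property, \eqref{eq:free} and (a),
because $Q_\nu^A=0$.
\end{proof}

For Markovian streams, the equation for $f_A$ appears in the proof of
Theorem 9 of \cite{Taki26}, with $\delta_A$ a Perron--Frobenius
eigenvalue.

We now return to the meaning of $V_s$ in Section \ref{sec:model}, and
set $\delta_s(y)=1$ for a null flow. Let $f$ be the busy cycle PGF
$f_A$ for the flow of all work of classes $1,\ldots,k-1$. For $0<z<1$,
$y=f(z)$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:f}
y=z\prod_{s=0}^N\delta_s(y).
\end{equation}

\section{The preemptive-resume priority queue}\label{sec:PR}

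Split the work of classes $1,\ldots,k-1$ into the flow $A^0$ from
source $0$ and the \emph{external} flow $A^{\ex}$ from the other
sources. Let $g$ be the busy cycle PGF of $A^{\ex}$, and let $G$ have
this PGF. Let $Q_n$ be the backlog of the flow of all work of classes
$1,\ldots,k$.

We write $\Po$ and $\Eo$ when conditioning on source $0$ ending a frame
in slot $0$. The variables $L,B,V_0,a_i,U_i,h_i$ then refer to the
\emph{first frame}, which occupies slots $1,\ldots,L$. A shift by $L$
slots preserves $\Po$, because the frames of source $0$ are i.i.d.\ and
the other sources are stationary and independent of them. Define
\[
\Gamma(x)=\min\{t\ge1:\ t-A^{\ex}(0,t]>Q_0+x\},\qquad x=0,1,\ldots,
\]
and put $T=\Gamma(0)$ and $G_x=\Gamma(x)-\Gamma(x-1)$. Note that
$\Gamma(x)\ge T+x\ge x+1$.

\begin{lemma}\label{le:T}
Under $\Po$, the variable $T$, the sequence $(G_x)_{x\ge1}$ and the
frames of source $0$ after slot $0$ are mutually independent. The $G_x$
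are i.i.d.\ with PGF $g$, and
\begin{equation}\label{eq:T}
\Eo[\eta^T]=\frac{(1-\rho_k^+)\E[L]\,(1-g(\eta))}
{\E[\eta^{-L}g(\eta)^B]-1},\qquad 0<\eta<1 .
\end{equation}
The denominator is finite and positive.
\end{lemma}

\begin{proof}
The backlog $Q_0$ is at least that of $A^{\ex}$. By \eqref{eq:free},
$\Gamma(0),\Gamma(1),\ldots$ are therefore consecutive $A^{\ex}$-free
slots. Apply Lemma \ref{le:busy}(b) at $T$, with the filtration
enlarged by the path of source $0$. It shows that the $G_x$ are i.i.d.\
and independent of $T$ and that path jointly. Moreover, $T$ depends
only on the other sources and on source $0$ up to slot $0$. This proves
the independence claims.

Let $I$ indicate that slot $L$ is $k$-free. Every $k$-free slot ends a
frame of source $0$, and a given slot ends such a frame with
probability $1/\E[L]$. By shift invariance,
\begin{equation}\label{eq:po}
p^\circ:=\Po(I=1)=\Po(\text{slot $0$ is $k$-free})=(1-\rho_k^+)\E[L].
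\end{equation}
None of the slots $1,\ldots,L-1$ is $k$-free, so
\begin{equation}\label{eq:QL}
Q_L=Q_0+B+A^{\ex}(0,L]-L+I .
\end{equation}
Let $T'$ be the value of $T$ after the shift by $L$. By \eqref{eq:QL},
\[
L+T'=\min\{t>L:\ t-A^{\ex}(0,t]>Q_0+B+I\}.
\]
The inequality in braces fails for $t<L$ because $B\ge L-1$. It fails
for $t=L$ because $Q_L\ge0$. Hence $L+T'=\Gamma(B+I)$.

Next, $I=1$ if and only if $\Gamma(B)=L$. Indeed, $\Gamma(B)\ge
B+1\ge L$, and by \eqref{eq:QL} we have $\Gamma(B)=L$ exactly when
$Q_L<I$. This is equivalent to $I=1$, since $Q_L=0$ at a free slot. We
have shown that
\[
T'=\begin{cases}
\Gamma(B)-L,&\Gamma(B)>L,\\
G_{B+1},&\Gamma(B)=L,
\end{cases}
\qquad \Gamma(B)=T+G_1+\cdots+G_B .
\]
The variable $G_{B+1}$ has PGF $g$ and is independent of
$(\Gamma(B),L)$. Since $T'$ has the law of $T$,
\[
\Eo[\eta^T]=\Eo[\eta^T]\,\E[\eta^{-L}g(\eta)^B]-p^\circ(1-g(\eta)).
\]
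Here $\eta^{-L}g(\eta)^B\le\eta^{B-L}\le1/\eta$ and
$p^\circ(1-g(\eta))>0$. The remaining claims follow.
\end{proof}

Let $\sigma_i$ be the slot in which the $i$th class $k$ customer of the
first frame begins service.

\begin{lemma}\label{le:sigma}
We have $\sigma_i=\min\{t\ge1:\ \Gamma(U_i+A^0(0,t])\le t\}$.
\end{lemma}

\begin{proof}
Let $A$ consist of all higher-priority work and all class $k$ work
ahead of this customer. The flow $A$ is served as if it were alone, and
$\sigma_i$ is the first $A$-free slot from $a_i$ on. Before slot $a_i$,
the flow $A$ contains all work of classes $1,\ldots,k$. Thus
$Q_0^A=Q_0$, and none of the slots $1,\ldots,a_i-1$ is $A$-free. Also
$A(0,t]\le A^{\ex}(0,t]+A^0(0,t]+U_i$, with equality for $t\ge a_i$. So
\eqref{eq:free} gives
\[
\sigma_i=\min\{t\ge1:\ t-A^{\ex}(0,t]>Q_0+U_i+A^0(0,t]\}.
\]
In particular, $\Gamma(U_i+A^0(0,\sigma_i])\le\sigma_i$. Conversely,
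suppose that $t'=\Gamma(U_i+A^0(0,t])\le t$. Then $t'$ satisfies the
inequality in the last display, since $A^0(0,t']\le A^0(0,t]$. Hence
$\sigma_i\le t'\le t$.
\end{proof}

\begin{theorem}\label{th:PR}
Under Assumptions \ref{as1} and \ref{as2}, let $0<z<1$, $0<w\le1$ and
$y=f(z)$. The waiting time and the service time of a randomly chosen
class $k$ customer satisfy
\begin{equation}\label{eq:main}
\E\big[z^{W_k^{\PR}}w^{H_k}\big]
=(1-\rho_k^+)\E[L]\,(1-y)\,
\frac{\Eh\big[z^{-a}\,\delta_0(y)^{-L}\,y^{U+V_0}\,w^{h}\big]}
{\E\big[(z\delta_0(y))^{-L}y^{B}\big]-1}.
\end{equation}
If $k$ is the highest class of source $0$, then $\delta_0(y)=1$ and
$V_0=0$.
\end{theorem}

\begin{proof}
Put $\eta=z\delta_0(y)$. We shall prove that $g(\eta)=y$ and
\begin{equation}\label{eq:cond}
\Eo[z^{\sigma_i}\mid\text{first frame}]
=\Eo[\eta^T]\,(z/\eta)^L\,y^{U_i+V_0}.
\end{equation}
By the exchange formula, the left side of \eqref{eq:main} equals
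$\Eo[\sum_{i\le\Lambda}z^{\sigma_i-a_i}w^{h_i}]/\E[\Lambda]$. The
theorem then follows from \eqref{eq:cond} and \eqref{eq:T}.

If $A^0$ is null, then $\eta=z$, $g=f$ and $\sigma_i=\Gamma(U_i)$. In
this case \eqref{eq:cond} follows from Lemma \ref{le:T}.

Now let $A^0$ be sustaining. For $t<L$ we have $A^0(0,t]\ge t$, so the
condition in Lemma \ref{le:sigma} fails. Put
\[
x=\Gamma(U_i+V_0)-L,\qquad
A^*(0,j]=\Gamma\big(U_i+V_0+A^0(L,L+j]\big)-\Gamma(U_i+V_0).
\]
Then $x\ge0$ because $V_0\ge L-1$, and Lemma \ref{le:sigma} becomes
\[
\sigma_i=L+\min\{j\ge0:\ j-A^*(0,j]\ge x\}.
\]
Condition on the first frame and on $x$. By Lemma \ref{le:T}, the flow
$A^*$ is obtained from a new sequence of frames of $A^0$ by replacing
each unit of work with an independent copy of $G$. It is sustaining,
since $G\ge1$. Its load is $\rho_{A^0}/(1-\rho_{A^{\ex}})<1$. Put
$\eta^*=f_{A^*}(z)$ and $y^*=g(\eta^*)$. By Lemma \ref{le:busy}(a), the
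conditional mean of $z^{\sigma_i}$ is $z^L(\eta^*)^x$. Averaging over
$x$ gives \eqref{eq:cond} with $(\eta^*,y^*)$ in place of $(\eta,y)$.

It remains to identify these two pairs. Lemma \ref{le:busy}(a) for
$A^*$ says that $d=\eta^*/z$ lies in $(\eta^*,1]$ and satisfies
$\E[d^{-L}g(\eta^*)^{V_0}]=1$. Since $y^*\le\eta^*$, the uniqueness in
Lemma \ref{le:delta} gives $\eta^*=z\delta_0(y^*)$. Lemma
\ref{le:busy}(a) for $A^{\ex}$ gives
$y^*=\eta^*\prod_{s\ge1}\delta_s(y^*)$. Thus $y^*$ solves \eqref{eq:f},
so that $y^*=y$ and $\eta^*=\eta$.
\end{proof}

Let $D_k^{\PR}$ be the system delay of a randomly chosen class $k$
customer, counting both its arrival slot and its last slot of service.

\begin{corollary}
Under Assumptions \ref{as1} and \ref{as2}, with $y=f(z)$,
\[
\E\big[z^{D_k^{\PR}}\big]=\frac{z}{y}\,\E\big[z^{W_k^{\PR}}y^{H_k}\big].
\]
\end{corollary}

\begin{proof}
The first slot of service is a $(k-1)$-free stopping time. The other
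$H_k-1$ units are served in the next $H_k-1$ slots that are
$(k-1)$-free. Apply Lemma \ref{le:busy}(b).
\end{proof}

\section{The nonpreemptive priority queue}\label{sec:NP}

We run both disciplines on the same input. In the nonpreemptive queue,
let $Q_n^\dag$ be the work of classes $1,\ldots,k$ left at the end of
slot $n$, plus the remaining service time of any lower-class customer
in service. The idea of studying this sum comes from the proof of Lemma
17 in \cite{Taki26}, where its mean is computed. Put
$R_n=Q_n^\dag-Q_n$, and let $R$ be a random variable with
\begin{equation}\label{eq:R}
\Pr(R=j)=\frac{(1-\rho)\one(j=0)+\sum_{\ell>k}\lambda_\ell\Pr(H_\ell>j)}
{1-\rho_k^+},\qquad j=0,1,\ldots.
\end{equation}

\begin{lemma}\label{le:R}
The process $R_n$ is nonnegative and changes only at $k$-free slots.
Given that slot $0$ is $k$-free, $R_0$ has the law of $R$.
\end{lemma}

\begin{proof}
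Let $b_n$ be the work of classes $1,\ldots,k$ arriving in slot $n$. If
$Q_{n-1}^\dag+b_n>0$, then $Q_n^\dag=Q_{n-1}^\dag+b_n-1$. Otherwise
$Q_n^\dag=h-1$, where $h$ is the length of the lower-class service that
begins in slot $n$, or $h=1$ if the server is idle. Every idle slot and
every start of a lower-class service falls in this second case.

We argue by induction from an idle slot, where $R_n=0$. Suppose that
$R_{n-1}\ge0$. If slot $n$ is not $k$-free, both backlogs change by
$b_n-1$, so $R_n=R_{n-1}$. If it is $k$-free, then $Q_{n-1}=b_n=Q_n=0$.
In that case $R_n=R_{n-1}-1$ when $R_{n-1}>0$, and $R_n=h-1$ when
$R_{n-1}=0$. This proves the first claim.

Along the $k$-free slots, therefore, $R_n$ runs once through
$h-1,\ldots,1,0$ for each lower-class service of length $h$, and takes
the value $0$ once for each idle slot. This accounts for all $k$-free
slots. By the exchange formula, the probability that slot $0$ is
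$k$-free and $R_0=j$ is the numerator of \eqref{eq:R}.
\end{proof}

\begin{theorem}\label{th:NP}
Under Assumptions \ref{as1} and \ref{as2}, for $0<z<1$ and $0<w\le1$,
\[
\E\big[z^{W_k^{\NP}}w^{H_k}\big]
=\E\big[z^{W_k^{\PR}}w^{H_k}\big]\,\E\big[f(z)^R\big].
\]
In particular, $W_k^{\NP}$ is distributed as
$W_k^{\PR}+F_1+\cdots+F_R$, where the $F_j$ have PGF $f$ and
$W_k^{\PR},R,F_1,F_2,\ldots$ are independent.
\end{theorem}

\begin{remark}
Since $\E[F_1]=1/(1-\rho_{k-1}^+)$ and
$\E[R]=\sum_{\ell>k}\rho_\ell\E[\tilde H_\ell]/(1-\rho_k^+)$, taking
means gives the formula in Theorem 18 of \cite{Taki26}. The lower
classes affect the distribution only through their rates and service
time laws. For Poisson input in the higher classes, such insensitivity
is known \cite{Stan97}. Setting $w=z$ gives the PGF of the system
delay.
\end{remark}

\begin{proof}
Consider a class $k$ customer who arrives in slot $n$, behind $u$ units
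of class $k$ work arriving in the same slot. Let $A$ be the flow of
classes $1,\ldots,k-1$. Under preemptive-resume priority, this customer
begins service in slot
\[
\sigma=\min\{t\ge n:\ t-n+1-A(n-1,t]>Q_{n-1}+u\}.
\]
Under nonpreemptive priority, no lower-class service begins while the
customer waits, so the same formula holds with $Q_{n-1}^\dag$ in place
of $Q_{n-1}$. By \eqref{eq:free}, the start is thus postponed from the
$(k-1)$-free slot $\sigma$ by exactly $R_{n-1}$ further $(k-1)$-free
slots.

Let $\mathcal E$ be the event that slot $0$ is $k$-free. On
$\mathcal E$, let $\Xi$ be the sum of $z^{W}w^{h}$ over the class $k$
customers who arrive between slot $0$ and the next $k$-free slot, where
$W$ is the preemptive-resume waiting time and $h$ is the service time.
For each of these customers, $R_{n-1}=R_0$ by Lemma \ref{le:R}.

For the $i$th class $k$ arrival after slot $0$, the slot $\sigma$ is a
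stopping time. The field $\F_\sigma$ determines $\mathcal E$, $R_0$,
$W$, $h$, and whether this customer is counted in $\Xi$. Apply Lemma
\ref{le:busy}(b) at $\sigma$ and sum over $i$. With the exchange
formula, this gives
\[
\lambda_k\E\big[z^{W_k^{\NP}}w^{H_k}\big]
=\E\big[\one(\mathcal E)f(z)^{R_0}\,\Xi\big],\qquad
\lambda_k\E\big[z^{W_k^{\PR}}w^{H_k}\big]=\E[\one(\mathcal E)\,\Xi].
\]
On $\mathcal E$, we have $Q_0=0$, and every source that carries one of
the classes $1,\ldots,k$ ends a frame in slot $0$. The sum $\Xi$ is a
function of the later frames of these sources, whereas $R_0$ is
$\F_0$-measurable. So $\Xi$ and $R_0$ are independent given
$\mathcal E$, and Lemma \ref{le:R} completes the proof.
\end{proof}

\section{Explicit moments and probabilities}\label{sec:mom}

The functions $\delta_s$ and $f$ are defined implicitly. We now show
that neither \eqref{eq:delta} nor \eqref{eq:f} has to be solved in
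order to evaluate moments or point probabilities.

\subsection{Moments of all orders}

For $\theta<0$, put $\kappa_s(\theta)=\log\delta_s(e^\theta)$ and
$\zeta(\theta)=\theta-\sum_{s=0}^N\kappa_s(\theta)$. By \eqref{eq:f},
$y=e^\theta$ corresponds to $z=e^{\zeta(\theta)}$. Theorem \ref{th:PR}
thus says that $\E[\exp(\zeta(\theta)W_k^{\PR})]=M(\theta)$, where
\begin{equation}\label{eq:M}
M(\theta)=(1-\rho_k^+)\E[L]\,(1-e^\theta)\,
\frac{\Eh\big[\exp\{\theta(U+V_0)-a\zeta(\theta)-L\kappa_0(\theta)\}\big]}
{\E\big[\exp\{\theta B-L(\zeta(\theta)+\kappa_0(\theta))\}\big]-1}.
\end{equation}
Define $c_{s,1},c_{s,2},\ldots$ successively by
\begin{equation}\label{eq:c}
c_{s,n}=\frac{n!}{\E[L_s]}\,
\E\Big[[\theta^n]\exp\Big(\theta V_s
-L_s\sum_{j=1}^{n-1}c_{s,j}\frac{\theta^j}{j!}\Big)\Big].
\end{equation}
These numbers vanish for a null flow. With $X_s=V_s-c_{s,1}L_s$, the
first three are
\[
c_{s,1}=\frac{\E[V_s]}{\E[L_s]},\qquad
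c_{s,2}=\frac{\E[X_s^2]}{\E[L_s]},\qquad
c_{s,3}=\frac{\E[X_s^3]-3c_{s,2}\E[X_sL_s]}{\E[L_s]}.
\]

\begin{theorem}\label{th:mom}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $r\ge1$ be an
integer.
\begin{itemize}
\item[(a)] Suppose that $B,V_1,\ldots,V_N$ have finite moments of order
$r+1$. Then
\begin{equation}\label{eq:mom}
\E\big[(W_k^{\PR})^r\big]
=(r-1)!\,[\theta^{r-1}]\,M'(\theta)
\Big(\frac{\theta}{\zeta(\theta)}\Big)^{r}<\infty .
\end{equation}
Here $\kappa_s(\theta)$ is replaced by
$\sum_{n=1}^{r+1}c_{s,n}\theta^n/n!$, and the expectations in the
numerator and denominator of \eqref{eq:M} are expanded termwise, to
orders $r$ and $r+1$ respectively.
\item[(b)] If in addition $\E[H_\ell^{r+1}]<\infty$ for all $\ell>k$,
then \eqref{eq:mom} holds for $W_k^{\NP}$ with $M(\theta)$ replaced by
$M(\theta)\E[e^{\theta R}]$.
\item[(c)] If $A^{\ex}$ is not null, the conditions in (a) are
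necessary for $\E[(W_k^{\PR})^r]<\infty$, and those in (a) and (b) are
necessary for $\E[(W_k^{\NP})^r]<\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Formula \eqref{eq:mom} is a rational function, with rational
coefficients, of the joint moments of each $(L_s,V_s)$ and of $(L,B)$
up to order $r+1$, and of the $\Eh$-moments of $(a,U,L,V_0)$ up to
order $r$. Each of these moments concerns one frame of one source.
Given them, the evaluation takes $O(N+1)$ arithmetic operations for
fixed $r$.
\end{remark}

\begin{proof}
All expansions are for $\theta\uparrow0$. For $x\le1$, the remainder of
the Taylor polynomial of $e^x$ of degree $m$ is bounded by a constant
times $\min(|x|^m,|x|^{m+1})$. Suppose that a random variable
$x=x(\theta)$ satisfies $x\le|\theta|$ and $|x|\le|\theta|\Omega$,
where $\E[\Omega^m]<\infty$. Dominated convergence then gives
\begin{equation}\label{eq:taylor}
\E[e^x]=\sum_{j=0}^m\frac{\E[x^j]}{j!}+o(\theta^m).
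\end{equation}
By \eqref{eq:tilt}, each of $\kappa_s$, $\zeta$ and $\zeta+\kappa_0$
lies in $[\theta,0]$.

For a sustaining flow, $\theta V_s-\kappa_sL_s\le\theta(V_s-L_s)\le
|\theta|$. Apply \eqref{eq:taylor} to \eqref{eq:delta}, with
$\Omega=2V_s+1$, to obtain
\[
\kappa_s\E[L_s]=\theta\E[V_s]
+\sum_{j=2}^{r+1}\frac{\E[(\theta V_s-\kappa_sL_s)^j]}{j!}
+o(\theta^{r+1}).
\]
Since $\kappa_s=O(\theta)$, an expansion of $\kappa_s$ up to
$o(\theta^{n-1})$ determines the sum up to $o(\theta^n)$. Induction on
$n$ gives
$\kappa_s=\sum_{n=1}^{r+1}c_{s,n}\theta^n/n!+o(\theta^{r+1})$.

In the same way, \eqref{eq:taylor} applies to the denominator of
\eqref{eq:M} with $m=r+1$ and $\Omega=2B+1$. Its leading term is
$-(1-\rho_k^+)\E[L]\theta$, which has a nonzero coefficient.

The exponent in the numerator is also at most $|\theta|$. If $A^0$ is
null, it is at most $\theta(U-a)$, and $U\ge a-1$ by Assumption
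\ref{as2}(ii). If $A^0$ is sustaining, it is at most $\theta(V_0-L)$,
and $V_0\ge L-1$. Its absolute value is at most $|\theta|(2B+1)$, and
$\Eh[B^r]\le\E[B^{r+1}]/\E[\Lambda]$ because $\Lambda\le B$. So
\eqref{eq:taylor} applies under $\Eh$ with $m=r$.

Hence $M$ has the stated expansion up to $o(\theta^r)$. The expansion
of $\zeta$ begins with $(1-\rho_{k-1}^+)\theta$ and can be inverted.
With $W=W_k^{\PR}$, it follows that $\E[e^{\zeta W}]$ is a polynomial
in $\zeta$ plus $o(\zeta^r)$ as $\zeta\uparrow0$. Its $r$th finite
difference $\E[(1-e^{\zeta W})^r]$ is then $O(|\zeta|^r)$, and Fatou's
lemma gives $\E[W^r]<\infty$. By \eqref{eq:taylor}, the coefficient of
$\zeta^r$ is $\E[W^r]/r!$. The Lagrange inversion formula expresses
this coefficient as
$r^{-1}[\theta^{r-1}]M'(\theta)(\theta/\zeta(\theta))^r$, which proves
(a).

By \eqref{eq:R}, $\E[R^r]<\infty$ exactly when
$\E[H_\ell^{r+1}]<\infty$ for all $\ell>k$. Part (b) follows by the
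same argument from Theorem \ref{th:NP}.

For (c), note that $U_i+A^0(0,a_i-1]\ge a_i-1$. Lemma \ref{le:sigma}
then gives $\sigma_i\ge\Gamma(a_i-1)\ge T+a_i-1$. As $T$ is independent
of the first frame, $\E[W^r]\ge\Eo[(T-1)^r]$. Put
$J=G_1+\cdots+G_B-L+1\ge0$. Equation \eqref{eq:T} can be rewritten as
\[
\Eo[\eta^{T-1}]=p^\circ\sum_{n\ge0}\Pr(G>n)\eta^n
+\Eo[\eta^{T-1}]\sum_{n\ge0}\Po(J>n)\eta^n .
\]
Comparing coefficients gives $\Po(T=n+1)\ge p^\circ\Pr(G>n)$. In
particular $\Po(T=1)\ge p^\circ$, and therefore also
$\Po(T=n+1)\ge p^\circ\Po(J>n)$. So if $\E[W^r]<\infty$, both $G$ and
$J$ have finite moments of order $r+1$.

An external busy cycle contains the first frame of each source $s\ge1$
whose flow is not null, and its length exceeds the work $V_s$ of that
frame. Hence $\E[V_s^{r+1}]<\infty$. Also
$\Eo[J\mid L,B]\ge(\E[G]-1)B$, where $\E[G]>1$ because $A^{\ex}$ is not
null. Jensen's inequality gives $\E[B^{r+1}]<\infty$. Finally,
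$W_k^{\NP}$ stochastically dominates both $W_k^{\PR}$ and $R$, by
Theorem \ref{th:NP}.
\end{proof}

To write out the variance, put $c_n=\sum_{s=0}^Nc_{s,n}$ and
$\gamma_n=c_n-c_{0,n}$, so that $c_1=\rho_{k-1}^+$. Define
\begin{align*}
Y&=B-(1-\gamma_1)L, &
Z&=U+V_0-(1-c_1)a-c_{0,1}L,\\
d_2&=\frac{\E[Y^2+\gamma_2L]}{(1-\rho_k^+)\E[L]}, &
d_3&=\frac{\E[Y^3+3\gamma_2YL+\gamma_3L]}{(1-\rho_k^+)\E[L]},
\end{align*}
and
\begin{align*}
m_1&=\frac{1+d_2}{2}+\Eh[Z],\\
m_2&=\frac1{12}+\frac{d_2^2}{4}+\frac{d_3}{3}
+\Eh[Z^2]-\Eh[Z]^2+\Eh[c_2a-c_{0,2}L].
\end{align*}

\begin{corollary}\label{co:var}
Under the conditions of Theorem \ref{th:mom}(a), with $r=1$ for the
mean and $r=2$ for the variance,
\[
\E[W_k^{\PR}]=\frac{m_1}{1-\rho_{k-1}^+},\qquad
\Var[W_k^{\PR}]=\frac{m_2}{(1-\rho_{k-1}^+)^2}
+\frac{c_2m_1}{(1-\rho_{k-1}^+)^3}.
\]
Under those of Theorem \ref{th:mom}(b), the same formulae hold for
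$W_k^{\NP}$ with $m_1+\E[R]$ and $m_2+\Var[R]$ in place of $m_1$ and
$m_2$.
\end{corollary}

\begin{proof}
We take $r=2$; for $r=1$, drop the terms of highest order. The exponent
in the denominator of \eqref{eq:M} is
$\theta Y+L(\gamma_2\theta^2/2+\gamma_3\theta^3/6)+\cdots$, and
$\E[Y]=-(1-\rho_k^+)\E[L]$. The exponent in the numerator is
$\theta Z+(c_2a-c_{0,2}L)\theta^2/2+\cdots$. Hence
\[
M(\theta)=\frac{e^\theta-1}{\theta}\cdot
\frac{1+\Eh[Z]\theta+\Eh[Z^2+c_2a-c_{0,2}L]\theta^2/2}
{1-d_2\theta/2-d_3\theta^2/6}+o(\theta^2),
\]
so that $\log M(\theta)=m_1\theta+m_2\theta^2/2+o(\theta^2)$.
Substitute
\[
\theta=\frac{\zeta}{1-c_1}+\frac{c_2\zeta^2}{2(1-c_1)^3}+o(\zeta^2)
\]
and read off the first two cumulants. For $W_k^{\NP}$, first add
$\log\E[e^{\theta R}]$.
\end{proof}

\subsection{Point probabilities}

Put $\phi_s(z)=\delta_s(f(z))$, $\psi=\prod_{s\ge1}\phi_s$ and
$\eta=z\phi_0$, so that $f=\eta\psi$. For a null flow, $\phi_s=1$. The
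system \eqref{eq:phi} below is similar in spirit to the busy period
equations of Boxma and Dumas \cite{Boxm97} for fluid queues.

\begin{theorem}\label{th:prob}
Under Assumptions \ref{as1} and \ref{as2}, each source whose flow of
classes $1,\ldots,k-1$ is sustaining satisfies
\begin{equation}\label{eq:phi}
\phi_s=\E\Big[z^{V_s}\phi_s^{V_s-L_s+1}\prod_{u\ne s}\phi_u^{V_s}\Big].
\end{equation}
This gives $\phi_s(0+)=\Pr(V_s=0)$, and it expresses each further
coefficient of the expansion of $\phi_s$ at $z=0$ as a polynomial in
coefficients of lower order. Moreover,
\begin{equation}\label{eq:series}
\E\big[z^{W_k^{\PR}}\big]
=\frac{(1-\rho_k^+)\E[L]\,(1-\eta\psi)\,\Psi}
{\E[\eta^{B-L+1}\psi^B]-\eta},
\end{equation}
where $\Psi=\Eh[z^{U-a+1}\psi^U]$ if $A^0$ is null, and
$\Psi=\Eh[z^{L-a}\eta^{U+V_0-L+1}\psi^{U+V_0}]$ otherwise. All
exponents are nonnegative, and the denominator is positive at $z=0$.
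Thus $\Pr(W_k^{\PR}=n)$ and $\Pr(W_k^{\NP}=n)$ are obtained by
composing, multiplying and dividing power series truncated at order
$n$.
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:delta} by $\delta_s(y)$ and using \eqref{eq:f}
gives \eqref{eq:phi}. On $\{V_s=0\}$ we have $L_s=1$, so this event
contributes a constant. Since $0\le\phi_u\le1$, the event $\{V_s>n\}$
contributes $O(z^{n+1})$. The event $\{1\le V_s\le n\}$ contributes
finitely many monomials, each containing a factor $z$. By induction,
the expansions exist to every order and obey the stated recursion.

Equation \eqref{eq:series} is \eqref{eq:main} with $w=1$, after
numerator and denominator are multiplied by $\eta$. The exponents are
nonnegative by \eqref{eq:sust}. At $z=0$, the denominator is
$\E[\psi(0+)^B\one(B=L-1)]$. Since $\E[B]<\E[L]$, we have
$\Pr(B=L-1)>0$, which settles the case $\psi(0+)>0$.

If $\psi(0+)=0$, some source $s\ge1$ has
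$V_s\ge\max(1,L_s-1)\ge L_s/2$ almost surely, so its load is at least
$1/2$. As $\rho<1$, the same cannot be true of $B$. Hence
$\Pr(B=0)>0$, and $B=0$ implies $B=L-1$. The denominator is again
positive.

Finally, $\psi(0+)<1$ unless $\psi$ is identically one. So the
generating functions in \eqref{eq:series} are analytic in their
nonconstant arguments at the point of expansion. For $W_k^{\NP}$,
multiply by $\E[(\eta\psi)^R]$.
\end{proof}

\section{Special cases}\label{sec:special}

We first specialize the results to two known models. We then examine
two small systems that violate Assumption \ref{as2}.

\subsection{Markovian streams with geometric idle periods}

In the notation of \cite{Taki26}, stream $k$ remains idle with
probability $p_k$. Its active period has phase-type representation
$(\bm\alpha_k,\bm T_k)$, and $\bm\alpha_k(\omega)$ and
$\bm T_k(\omega)$ are the versions in which $\omega$ marks arrivals.
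Let $\bm e$ be a column of ones. Put $y=f(z)$, $\omega=\E[y^{H_k}]$ and
\[
\bm b=\bm\alpha_k(\omega)\big(z\bm I-\bm T_k(\omega)\big)^{-1}.
\]
The inverse exists because $\bm T_k(\omega)\le\omega\bm T_k$ and
$\omega\le z$. Summing over the slots of a frame gives
\begin{align*}
z\,\E[z^{-L}y^B]&=p_k+(1-p_k)\bm b(\bm I-\bm T_k)\bm e,\\
z\,\E[\Lambda]\,\Eh[z^{-a}y^U]
&=\frac{1-p_k}{1-\omega}
\big\{1-\bm\alpha_k(\omega)\bm e+\bm b(\bm T_k-\bm T_k(\omega))\bm e\big\}.
\end{align*}
Theorem \ref{th:PR} therefore becomes
\[
\E\big[z^{W_k^{\PR}}\big]
=\frac{(1-\rho_k^+)(1-p_k)(1-y)}{\lambda_k(1-\omega)}\cdot
\frac{1-\bm\alpha_k(\omega)\bm e+\bm b(\bm T_k-\bm T_k(\omega))\bm e}
{p_k+(1-p_k)\bm b(\bm I-\bm T_k)\bm e-z}.
\]
Only the matrices of stream $k$ appear, and the joint phase space is
not needed.

We compare the mean with \cite{Taki26}. There, $C_\ell$ and
$\Lambda_\ell$ are the length and the number of customers of an active
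period, $\pi_\ell^{\on}$ is the probability of being active, and
$\Lambda_\ell(\tilde C_\ell)$ is the number of arrivals in a residual
active period. Put
\[
\beta_\ell=\pi_\ell^{\on}(1+\E[\tilde C_\ell]),\qquad
\Delta_\ell=\E[H_\ell]\Big(\E[\tilde\Lambda_\ell]
-\pi_\ell^{\on}\frac{\E[C_\ell\Lambda_\ell]}{\E[C_\ell]}\Big).
\]
The frames of stream $k$ satisfy
\begin{gather*}
\frac{\E[L^2]}{\E[L]}=1+2\beta_k,\qquad
\frac{\E[BL]}{\E[L]}
=\rho_k+\E[H_k]\pi_k^{\on}\frac{\E[C_k\Lambda_k]}{\E[C_k]},\\
\frac{\E[B^2]}{\E[L]}
=\rho_k\big(1+2\E[\tilde H_k]+2\E[H_k]\E[\tilde\Lambda_k]\big),\\
\Eh[U]=\E[H_k]\E[\tilde\Lambda_k],\qquad
\Eh[a]=1+\frac{\pi_k^{\on}\E[\Lambda_k(\tilde C_k)]}{\lambda_k},
\end{gather*}
and the first three identities have analogues for the higher streams.
Substitution into Corollary \ref{co:var} gives
\begin{align*}
\E[W_k^{\PR}]
&=\frac{\sum_{\ell\le k}\rho_\ell
\big\{\E[\tilde H_\ell]+\frac12(\rho_k^+-\rho_\ell)
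+\rho_\ell\beta_\ell+\Delta_\ell\big\}}
{(1-\rho_k^+)(1-\rho_{k-1}^+)}\\
&\qquad+\frac{\rho_{k-1}^++\Delta_k+\rho_k\beta_k}{1-\rho_{k-1}^+}
+\beta_k-\frac{\pi_k^{\on}\E[\Lambda_k(\tilde C_k)]}{\lambda_k},
\end{align*}
which is the formula in Theorem 15 of \cite{Taki26}.

\subsection{Arrivals that are i.i.d.\ in time}

Take $N=0$ and $L=1$, with arbitrary dependence between the classes in
a slot. Condition \eqref{eq:sust} is then void, $z\delta_0(y)=y$, and
\[
\E\big[z^{W_k^{\PR}}\big]
=\frac{(1-\rho_k^+)(1-y)}{\E[y^B]-y}\,\Eh\big[y^{U+V_0}\big].
\]
This has the familiar form of the results for i.i.d.\ input
\cite{Taka93,Walr03}. As a check, take two independent Bernoulli
classes of rate $1/4$ with unit service times. For $k=2$ the PGF is
$2/(3-z)$, which has mean $1/2$ and variance $3/4$. Corollary
\ref{co:var} gives the same values, with $m_1=3/8$, $m_2=21/64$ and
$c_2=3/16$.

\subsection{Queues outside Assumption \ref{as2}}

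Let $K=1$, and let two independent sources share the one class. A frame
of the first source has bounded length $L$. It carries one customer of
service time one in each of its first $L-1$ slots, and none in the
last. A frame of the second source is one empty slot with probability
$1-q$. With probability $q$, it has two slots and carries one customer,
of service time two, in the first. Ties are resolved in favor of the
second source.

Both sources are sustaining and have geometric idle periods. For the
first source, each frame moment of the kind used in Theorem
\ref{th:mom} is determined by finitely many moments of $L$.

\begin{theorem}\label{th:shared}
Let $q=1/4$. For every $m$, there are two laws of $L$ with the same
first $m$ moments, for which this queue has $\rho<1$ and the variances
of the waiting time $W$ differ.
\end{theorem}

\begin{proof}
Let $\Phi$ be the PGF of $L$, and assume $\E[L]<2$. Then
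$\rho=1-1/\E[L]+2q/(1+q)<1$. Let $j_n$ and $i_n\in\{0,1\}$ be the
numbers of slots since the last frame end of the first and the second
source, at the end of slot $n$. Both vanish at a free slot. If $b_n$ is
the work arriving in slot $n$, then
\begin{equation}\label{eq:step}
y^{Q_n}=y^{Q_{n-1}+b_n-1}+(1-1/y)\one(\text{slot $n$ is free}).
\end{equation}

Take $y<1$ close to one. Let $\mu_\pm(y)$ be the roots of
$\mu^2=(1-q)\mu+qy^2$, with $\mu_+(1)=1$ and $\mu_-(1)=-q$. If $b_n'$
is the work from the second source in slot $n$, either root satisfies
$\E[y^{b_n'}\mu^{-i_n}\mid i_{n-1}]=\mu\cdot\mu^{-i_{n-1}}$. Put
$x_j=\E[y^{Q_n}\mu^{-i_n}\one(j_n=j)]$. Stationarity and
\eqref{eq:step} give
\[
x_j=x_0\mu^j\Pr(L>j),\qquad yx_0=x_0\Phi(\mu)+(1-\rho)(y-1).
\]
Put $u_i=\E[y^{Q_n}\one(i_n=i)]$. Summing over $j$, we obtain
\[
u_0+\frac{u_1}{\mu_\pm}=\chi_\pm
:=\frac{(1-\rho)(y-1)}{y-\Phi(\mu_\pm)}\cdot
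\frac{1-\Phi(\mu_\pm)}{1-\mu_\pm}.
\]

The units of work arriving in slot $n$ wait
$Q_{n-1},\ldots,Q_{n-1}+b_n-1$ slots. By \eqref{eq:step},
\[
\E\Big[\sum_{j=0}^{b_n-1}y^{Q_{n-1}+j}\Big]=u_0+u_1-(1-\rho).
\]
The second units of the customers of service time two contribute
$qyu_0$ to this sum. Removing them and solving for $u_0$ and $u_1$
gives
\[
\lambda_1\E[y^W]
=\frac{\mu_+(1-qy-\mu_-)\chi_+-\mu_-(1-qy-\mu_+)\chi_-}{\mu_+-\mu_-}
-(1-\rho).
\]

The derivative of $y-\Phi(\mu_+)$ at $y=1$ is $(1-\rho)\E[L]\ne0$. So
the expansion of $\chi_+$ up to order $(y-1)^2$ depends only on $q$ and
the first three moments of $L$. On the other hand,
\[
\chi_-=\frac{(1-\rho)(y-1)}{1-\mu_-}
-\frac{(1-\rho)(y-1)^2}{(1+q)(1-\Phi(-q))}+O(|y-1|^3),
\]
and the coefficient of $\chi_-$ in $\lambda_1\E[y^W]$ equals
$-q^2/(1+q)$ at $y=1$. Therefore
\[
\lambda_1\E[W(W-1)]=C+\frac{2q^2(1-\rho)}{(1+q)^2(1-\Phi(-q))},
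\]
where $C$, like $\lambda_1$, $\rho$ and $\E[W]$, depends only on $q$
and the first three moments of $L$.

We may assume $m\ge3$. Choose $L$ with $\E[L]<2$ and with positive mass
at each of $1,\ldots,m+2$. For small $\varepsilon>0$, the polynomial
$\Phi(x)+\varepsilon x(1-x)^{m+1}$ is a PGF with the same first $m$
moments and a different value at $x=-q$. The two variances therefore
differ.
\end{proof}

\begin{remark}\label{re:golden}
Condition \eqref{eq:sust} cannot be dropped either, even for one source
and the mean. Let a frame be, with probability $1/2$ each, two empty
slots or one slot with a customer of service time two. Then $\rho=2/3$,
and \eqref{eq:sust} fails by one unit. The backlog at frame ends is a
reflected random walk with steps $+1$ and $-2$. Hence
$\Pr(W\ge n)=x^n$, where $x=(\sqrt5-1)/2$ is the root of $2x=1+x^3$ in
$(0,1)$. All frame moments are rational, but $\E[W]=(1+\sqrt5)/2$ is
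not. So no formula that is rational in the frame moments, with rational
coefficients, covers this source.
\end{remark}

\end{document}
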